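\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newenvironment{proof}
{\begin{rm}\par\smallskip\noindent{\bf Proof.}\quad}{\QED\end{rm}}
\def\BBox{\rule{2mm}{3mm}}
\def\QED{\hfill$\BBox$}

\title{The Rank of the Canonical Form for a Generalized P-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The complementary Z-form of a generalized P-matrix with $m$ rows has rank $m$
when the matrix comes from a discounted Markov decision problem. We show that
the least possible rank is $\Theta(\sqrt m\log m)$ for linear complementarity
problems with a positive definite matrix, and that no square P-matrix gives
rank below $\sqrt{2m}-1/2$. For turn-based stochastic games with a fixed
discount factor and no limit on the number of actions, the least possible rank
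is $\Theta(\log m)$.
\end{abstract}

\section{Introduction}

Let $A=[\,A_1\mid A_2\mid\cdots\mid A_m\,]$ be a real matrix with $m$ rows and
$m$ blocks of columns. Assume that it has the {\it P-property}: however one
column is picked from each block, the resulting determinant is nonzero and its
sign is the same. These are the matrices of the generalized linear
complementarity problems (LCPs) of Cottle and Dantzig \cite{CD}. Morris
\cite{Mo}, extending work with Lawrence \cite{ML} on blocks of two columns,
attached to $A$ a canonical matrix $\overline A=\overline XA$, its
{\it complementary Z-form}. Row $i$ of $\overline A$ is positive on block $i$,
and its largest entry on each other block is zero.

Suppose that, for some $b$, every choice of one column per block is a
nondegenerate feasible basis of $Ax=b$, $x\ge0$. It is shown in \cite{Mo} that
$\overline X$ is then invertible, and that $\overline A$ turns the LCP into a
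discounted Markov decision problem. When the discount factor is fixed, the form
is computed there in strongly polynomial time, by means of \cite{Ye} and
\cite{HMZ}. Later work on this class of matrices includes the reductions of
Klaus \cite{Kl} and the theorem of Castillo et al.\ \cite{CDGRY} that products
of simplices have simplicial type cones.

The form exists, however, for every matrix with the P-property. One would like
it to be row equivalent to $A$ in general, or at least to lose only a few
dimensions. We ask how small the rank of $\overline A$ can be. A singular
$3\times3$ example is easy to find, and direct sums of it have rank $2m/3$. We
know of no earlier bounds on the rank outside the class just described.

We show that almost all of the rank can be lost, even for strictly convex
quadratic programs and for the games of \cite{HMZ}. The least rank in each
class is as follows.

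\begin{center}
\begin{tabular}{ll}
\hline
Discounted Markov decision problems \cite{Mo} & $m$\\
LCPs with a symmetric positive definite matrix & $\Theta(\sqrt m\log m)$\\
LCPs with a positive definite matrix & $\Theta(\sqrt m\log m)$\\
LCPs with a square P-matrix & $m^{1/2+o(1)}$\\
Stochastic games, fixed discount, unlimited actions & $\Theta(\log m)$\\
\hline
\end{tabular}
\end{center}

Section 2 recalls the form and proves a lower bound in terms of the block
sizes. Section 3 constructs symmetric positive definite matrices whose forms
have rank $O(\sqrt m\log m)$. Section 4 proves that the logarithm cannot be
removed for positive definite matrices. Its main tool is a lower bound on the
rank of a Z-matrix with small column sums. Section 5 treats games. Section 6
describes what is lost along with the rank. In particular, there is a single
form with $3t$ rows whose matrices contain, as principal submatrices, positive
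multiples of all P-matrices of order $t$.

\section{The complementary Z-form}

We write $(j,k)$ for column $k$ of block $j$, $e_j$ for a standard basis
vector, and $J$ for a square matrix of ones. A {\it Z-matrix} is a square
matrix whose off-diagonal entries are nonpositive. The next statement is
Theorem 1 of \cite{Mo}, read one row at a time.

\begin{proposition}\label{prop:form}
Let $A$ have the P-property. For each $i\in\{1,\ldots,m\}$ there is a vector
$x_i\in\mathbb R^m$, unique up to a positive factor, such that
\begin{equation}\label{eq:form}
(x_i^TA)_{ik}>0\ \text{ for all }k,\qquad
\max_k\,(x_i^TA)_{jk}=0\ \text{ for all }j\ne i.
\end{equation}
\end{proposition}

The matrix $\overline X$ has rows $x_1^T,\ldots,x_m^T$, and
$\overline A=\overline XA$. Since $A$ has full row rank, $\overline X$ and
$\overline A$ have the same rank, which we call $r(A)$.

An ordinary LCP corresponds to $A=(I,M)$, where $M$ is square and block $j$
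consists of $e_j$ and column $j$ of $M$. This $A$ has the P-property exactly
when $M$ is a {\it P-matrix}, one whose principal minors are all positive. We
then speak of the form of $M$ and write $r(M)$ for its rank. Condition
(\ref{eq:form}) says that $\overline X$ and $\overline XM$ are Z-matrices with
positive diagonals, and that no off-diagonal position is nonzero in both. We
call $M$ {\it positive definite} if $x^TMx>0$ for all $x\ne0$, without
requiring symmetry. Such matrices are P-matrices \cite{CPS}.

\begin{example}\label{ex:three}
Let
$$M_3=\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix},\qquad
\overline X=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix}.$$
The matrix $M_3$ is positive definite, because $M_3+M_3^T=I+J$. For
$A=(I,M_3)$,
$$\overline XA=\left[\begin{array}{rr|rr|rr}
1&1&-1&0&0&-1\\
0&-1&1&1&-1&0\\
-1&0&0&-1&1&1
\end{array}\right].$$
This is the complementary Z-form. Its rows sum to zero, and $r(M_3)=2$.
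\end{example}

The zeroes in (\ref{eq:form}) limit the loss of rank when the blocks are small.
The argument is the usual polynomial method, as in \cite{Ko}.

\begin{theorem}\label{thm:poly}
Let $A$ have the P-property and at most $q$ columns in each block, and let
$r=r(A)$. Then $m\le\binom{r+q-1}{q}$. In particular,
$r(M)\ge\sqrt{2m}-1/2$ for every P-matrix $M$ of order $m$.
\end{theorem}

\begin{proof}
By repeating columns we may assume that each block has exactly $q$ columns. Let
$W$ be the span of the $x_i$, and define $f_j(x)=\prod_k(x^TA)_{jk}$ on $W$.
By (\ref{eq:form}), $f_j(x_i)$ is positive if $i=j$ and zero otherwise. So
$f_1,\ldots,f_m$ are linearly independent. They lie in the space of homogeneous
polynomials of degree $q$ on $W$, which has dimension $\binom{r+q-1}{q}$. For
$q=2$ we get $2m\le r(r+1)\le(r+1/2)^2$.
\end{proof}

\section{Forms of low rank}

Our constructions start from nearly orthogonal sign vectors. Their existence,
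and their use in approximating the identity by a matrix of low rank, are
standard (see \cite{Al}).

\begin{lemma}\label{lem:code}
Let $N\ge2$, $0<\eta<1$ and $D=\lceil4\eta^{-2}\ln N\rceil$. There are
$h_1,\ldots,h_N\in\{-1,1\}^D$ with $|h_s^Th_t|\le\eta D$ whenever $s\ne t$.
\end{lemma}

\begin{proof}
Choose all signs independently and uniformly. By Hoeffding's inequality, a
given pair fails with probability at most $2e^{-\eta^2D/2}\le2/N^2$. There are
fewer than $N^2/2$ pairs.
\end{proof}

\medskip
We will prescribe most rows of $\overline X$ and $\overline XM$, and then solve
for $M$. The following lemma on matrix equations is of a classical kind (see
\cite{KM}).

\begin{lemma}\label{lem:extend}
Let $U$ and $V$ be real matrices of the same size, with $m$ columns. Suppose
that $G=VU^T$ is symmetric and positive semidefinite, and that its column space
contains every column of $U$ and $V$. Then $UM=V$ for some symmetric positive
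definite matrix $M$ of order $m$.
\end{lemma}

\begin{proof}
Let $G^+$ be the pseudoinverse of $G$, and let $\Pi$ be the orthogonal
projection onto the null space of $U$. Put $M=V^TG^+V+\Pi$. Both terms are
symmetric and positive semidefinite, and $UM=GG^+V=V$.

Suppose that $x^TMx=0$. Then $\Pi x=0$, so $x=U^Ty$ for some $y$. Also
$0=x^TV^TG^+Vx=y^TGy$, so $Gy=0$. Thus $y$ is orthogonal to the column space of
$G$, and $x=U^Ty=0$.
\end{proof}

\medskip
If $Z$ is a Z-matrix of low rank with a positive diagonal, then the Kronecker
products $I\otimes Z$ and $Z\otimes I$ have low rank and the signs required of
$\overline X$ and $\overline XM$. No invertible $M$ takes one to the other,
since their column spaces differ. We repair this by adding a small number of
blocks, chosen so that Lemma \ref{lem:extend} applies.

\begin{theorem}\label{thm:upper}
For every $m\ge2$ there is a symmetric positive definite matrix $M$ of order
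$m$ with $r(M)=O(\sqrt m\log m)$.
\end{theorem}

\begin{proof}
Fix $N\ge2$ and apply Lemma \ref{lem:code} with $\eta=1/5$, so that
$D=\lceil100\ln N\rceil$. Let $H$ be the $N\times2D$ matrix of zeroes and ones
whose row $s$ marks first the positive and then the negative entries of $h_s$.
Let $H'$ be obtained from $H$ by exchanging its left and right halves. The
matrices $H$ and $H'$ have disjoint supports. They have the same column space
$\cal H$, and $\dim{\cal H}\le D+1$. Put
$$E=\frac1D\,HH^T,\qquad F=\frac1D\,H'H^T.$$
The entries $E_{st}$ and $F_{st}$ are the fractions of positions in which $h_s$
and $h_t$ agree and disagree. Hence $E$ and $F$ are symmetric, $E+F=J$, the
diagonal of $F$ is zero, and all off-diagonal entries of $E$ and $F$ lie in
$[2/5,3/5]$. Define
$$Z=2E-3F,\qquad \Phi=I-\tfrac12Z,\qquad \Psi=\tfrac12(13E-7F).$$
Then $Z$ is a Z-matrix with diagonal entries $2$, and its columns lie in
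$\cal H$. The matrices $\Phi$ and $\Psi$ are nonnegative, and the diagonal of
$\Phi$ is zero.

Now let
\begin{align*}
U&=\bigl[\,I\otimes Z,\ \ -I\otimes H,\ \ -I\otimes H,\ \
        -H\otimes I,\ \ -H\otimes I\,\bigr],\\
V&=\bigl[\,Z\otimes I,\ \ -\tfrac1D\Phi\otimes H,\ \
        -\tfrac1D\Psi\otimes H',\ \ -\tfrac1DH\otimes\Phi,\ \
        -\tfrac1DH'\otimes\Psi\,\bigr].
\end{align*}
Each has $N^2$ rows and $m_N=N^2+8ND$ columns. We claim that
\begin{equation}\label{eq:signs}
U_{ii}=V_{ii}=2,\qquad \max(U_{ij},V_{ij})=0\ \text{ for }j\ne i.
\end{equation}
In the first of the five parts, the entries in row $(s,t)$ and column $(s',t')$
are $I_{ss'}Z_{tt'}$ and $Z_{ss'}I_{tt'}$. If $(s,t)\ne(s',t')$, one of these
is zero and the other is nonpositive. In each of the other four parts, both
matrices are nonpositive and their supports are disjoint, because $I$ and
$\Phi$ have disjoint supports, as do $H$ and $H'$. This proves
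(\ref{eq:signs}).

Multiplying part by part gives
$$VU^T=Z\otimes Z+(\Phi\otimes E+E\otimes\Phi)
        +(\Psi\otimes F+F\otimes\Psi).$$
With $S=E\otimes F+F\otimes E$, the three terms are
\begin{align*}
Z\otimes Z&=4E\otimes E-6S+9F\otimes F,\\
\Phi\otimes E+E\otimes\Phi&=I\otimes E+E\otimes I-2E\otimes E+\tfrac32S,\\
\Psi\otimes F+F\otimes\Psi&=\tfrac{13}2S-7F\otimes F.
\end{align*}
Since $E\otimes E+S+F\otimes F=J\otimes J$, their sum is
$$VU^T=I\otimes E+E\otimes I+2J\otimes J.$$
This is a sum of symmetric positive semidefinite matrices, so its column space
contains the column space of each summand. The column space of $E$ is $\cal H$.
Therefore the column space of $VU^T$ contains
$${\cal L}=(\mathbb R^N\otimes{\cal H})+({\cal H}\otimes\mathbb R^N).$$
Every column of $U$ and $V$ lies in $\cal L$. By Lemma \ref{lem:extend},
$UM=V$ for a symmetric positive definite $M$ of order $m_N$.

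By (\ref{eq:signs}) and the uniqueness in Proposition \ref{prop:form}, the rows
of $U$ are the first $N^2$ rows of the matrix $\overline X$ for $M$. They have
rank at most $\dim{\cal L}\le2N(D+1)$. There are only $8ND$ other rows, so
$$r(M)\le10ND+2N.$$

For a given large $m$, take the largest $N$ with $m_N\le m$. Then
$N\le\sqrt m$ and $m-m_N<m_{N+1}-m_N=O(N\log N)$. Replace $M$ by its direct sum
with an identity matrix of order $m-m_N$. The same direct sum is applied to
$\overline X$, so the rank remains $O(N\log N)$.
\end{proof}

\medskip
Theorems \ref{thm:poly} and \ref{thm:upper} show that the least value of $r(M)$
over all P-matrices of order $m$ is $m^{1/2+o(1)}$.

\section{A matching lower bound}

Consider an $n\times n$ Z-matrix with unit diagonal in which the off-diagonal
entries of each column have absolute sum at most $\rho$. Its trace is $n$ and
its eigenvalues have modulus at most $1+\rho$, so its rank is at least
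$n/(1+\rho)$. This argument ignores the signs. The next lemma uses them to gain
a logarithmic factor. Comparing translates of a convex body with a copy twice
as large is an idea of Danzer and Gr\"unbaum \cite{DG}. We apply it to random
sums of columns.

\begin{lemma}\label{lem:volume}
Let $C=I-P$ have order $n$, where $P$ is nonnegative, has zero diagonal, and
has column sums at most $\rho$. If $t$ is a positive integer with
$16t\rho\le n$, then
$$\operatorname{rank}C\ \ge\ \frac t2\log_2\frac n{16t}-1.$$
\end{lemma}

\begin{proof}
We may assume that $16t<n$. Let $c_1,\ldots,c_n$ be the columns of $C$, let $K$
be their convex hull, and let $d=\dim K\le\operatorname{rank}C$. For $a>0$, the
positive entries of a point of $aK$ sum to at most $a$, and its negative
entries have absolute sum at most $a\rho$. Uniform distributions on convex sets
will refer to $d$-dimensional volume.

Choose indices $i_1,\ldots,i_t$ uniformly from $\{1,\ldots,n\}$ and a point
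$\xi$ uniformly from $tK$, all independently. Put
$$u=\xi+c_{i_1}+\cdots+c_{i_t}\in2tK.$$
Say that a vector $v$ {\it detects} the indices if $v_{i_l}\ge1/2$ for at least
$t/2$ values of $l$.

For each $l$, the vector $u-c_{i_l}$ is independent of $i_l$ and lies in
$(2t-1)K$. At most $4t\rho\le n/4$ of its entries are below $-1/2$. Entry $i_l$
of $c_{i_l}$ is $1$, so $\Pr(u_{i_l}<1/2)\le1/4$. By Markov's inequality, $u$
detects the indices with probability at least $1/2$.

Now let $u'$ be uniform in $2tK$ and independent of the indices. At most $4t$
entries of $u'$ are $1/2$ or more. A union bound over sets of values of $l$
shows that $u'$ detects the indices with probability at most
$$2^t(4t/n)^{t/2}=(16t/n)^{t/2}.$$

Conditionally on the indices, $u$ is uniform in a translate of $tK$. This
translate lies in $2tK$ and has $2^{-d}$ times its volume. So the probability
that $u$ detects the indices is at most $2^d$ times the probability that $u'$
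does. Hence $1/2\le2^d(16t/n)^{t/2}$, and the lemma follows on taking
logarithms.
\end{proof}

\medskip
It remains to find, inside the form of a positive definite matrix, a large
Z-matrix for which $\rho=O(\sqrt m)$.

\begin{theorem}\label{thm:lower}
Every positive definite matrix $M$ of order $m$, symmetric or not, satisfies
$$r(M)\ \ge\ \frac14\left\lfloor\frac{\sqrt m}{96}\right\rfloor\log_2m-1.$$
\end{theorem}

\begin{proof}
Let $r=r(M)$ and $t=\lfloor\sqrt m/96\rfloor$. The bound is clear if $t=0$ or
$r>m/4$, so assume that $t\ge1$ and $r\le m/4$.

The function $\|x\|=(x^TMx)^{1/2}$ is a norm. Scale the rows of $\overline X$
so that $\|x_i\|=1$. Because of the zeroes in (\ref{eq:form}),
$$1=x_i^TMx_i=\sum_j\overline X_{ij}(\overline XM)_{ij}
   =\overline X_{ii}(\overline XM)_{ii}.$$
Divide each column of $\overline X$ and of $\overline XM$ by its diagonal
entry. We obtain matrices $I-P$ and $I-Q$, where $P$ and $Q$ are nonnegative
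with zero diagonals. The two divisors used for column $j$ have product $1$.
Hence, for every $y\in\mathbb R^m$,
\begin{equation}\label{eq:energy}
\sum_j\bigl((y^TP)_j-y_j\bigr)\bigl((y^TQ)_j-y_j\bigr)
   =\Bigl\|\sum_iy_ix_i\Bigr\|^2.
\end{equation}

Let $\lambda$ be a vertex of the polytope
$\{\lambda\in[-1,1]^m:\lambda^T\overline X=0\}$, and put $y_i=|\lambda_i|$. The
equations have rank $r$, so at least $m-r\ge3m/4$ of the $y_i$ equal $1$. We
have $\lambda^TP=\lambda^TQ=\lambda^T$, and taking absolute values gives
$y^TP\ge y^T$ and $y^TQ\ge y^T$. For this $y$, then, every factor on the left
of (\ref{eq:energy}) is nonnegative. The right side is at most $m^2$, so at
most $m/4$ of the terms exceed $4m$.

Let $T$ be the set of indices $j$ for which $y_j=1$ and term $j$ is at most
$4m$. Then $|T|\ge m/2$. For each $j\in T$, at least one of $(y^TP)_j$ and
$(y^TQ)_j$ is at most $1+2\sqrt m\le3\sqrt m$. Select column $j$ of $I-P$ or of
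$I-Q$ accordingly, and keep only the rows in $T$. The resulting matrix $C$ is a
submatrix of $\overline A$ with rescaled columns, so its rank is at most $r$.

Since $y_i=1$ on $T$, the matrix $C$ satisfies the hypothesis of Lemma
\ref{lem:volume} with $n=|T|$ and $\rho=3\sqrt m$. Indeed,
$16t\rho\le m/2\le n$. We also have $n/(16t)\ge\sqrt m$. The lemma gives
$r\ge\frac t4\log_2m-1$.
\end{proof}

\medskip
With Theorem \ref{thm:upper}, this proves that the least rank is
$\Theta(\sqrt m\log m)$, both for positive definite matrices and for symmetric
positive definite matrices.

\section{Stochastic games}

In a turn-based stochastic game \cite{HMZ}, the states are divided between two
players. The optimality conditions are those of a Markov decision problem,
except that the inequalities point the other way at the second player's states.
Negating the corresponding columns restores the usual direction. Accordingly, a
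{\it game matrix} with discount factor $\gamma\in(0,1)$ is a matrix whose
column $(j,k)$ is
$$\epsilon_j(e_j-\gamma p_{jk}),$$
where $\epsilon_j\in\{-1,1\}$ records the owner of state $j$ and $p_{jk}$ is a
probability vector. The columns of block $j$ are the {\it actions} of state
$j$. A game matrix has the P-property, since $\det(I-\gamma P)>0$ for
stochastic $P$.

If all $\epsilon_j$ equal $1$, the form has rank $m$. With two players the rank
can be far smaller, however small the fixed discount factor is.

\begin{theorem}\label{thm:games}
Let $0<\gamma<1$.
\begin{enumerate}
\item Every game matrix $A$ with $m$ states and discount factor $\gamma$
satisfies $r(A)\ge\log m\big/\log\frac{3-\gamma}{1-\gamma}$.
\item For every $m\ge5$ there is such a matrix, with fewer than $m$ actions in
each state, for which $r(A)=O(\gamma^{-4}\log m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, scale each $x_i$ so that $\|x_i\|_\infty=1$. If $j\ne i$,
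then (\ref{eq:form}) gives $(x_i)_j=\gamma p_{jk}^Tx_i$ for some $k$, so
$|(x_i)_j|\le\gamma$. It follows that $|(x_i)_i|=1$, and that
$\|x_i-x_j\|_\infty\ge1-\gamma$ for $i\ne j$. Within the span of the $x_i$, the
open balls of radius $(1-\gamma)/2$ about these points are disjoint and lie in
a ball of radius $(3-\gamma)/2$. Comparing volumes gives
$m\le\bigl(\frac{3-\gamma}{1-\gamma}\bigr)^{r(A)}$.

For the second part, apply Lemma \ref{lem:code} with
$N=\lfloor(m-1)/2\rfloor$ and $\eta=\gamma^2/80$. Let $\Gamma$ be the matrix
with entries $h_s^Th_t/D$, and define the symmetric matrices
$$R=(1-4\eta)\Gamma+4\eta J,\qquad B=\frac\gamma4(2J-\Gamma).$$
The matrix $R$ has unit diagonal, and its other entries lie in $[3\eta,5\eta]$.
The entries of $B$ lie in $[\gamma/4,3\gamma/4]$, and its diagonal entries are
$\gamma/4$.

The game has states $1^+,\ldots,N^+$ with $\epsilon=1$, and states
$1^-,\ldots,N^-$ with $\epsilon=-1$. The remaining one or two states are
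absorbing and have $\epsilon=1$. An action {\it of weight $w$ toward $u$} moves
to state $u$ with probability $w/\gamma$, and otherwise to an absorbing state.
State $j^+$ has
\begin{itemize}
\item a {\it heavy} action of weight $B_{jl}$ toward $l^-$, for every $l$;
\item a {\it light} action of weight $4R_{jl}/\gamma$ toward $l^-$, for every
$l\ne j$.
\end{itemize}
State $j^-$ has the same actions toward the states $l^+$. Light actions have
weight at most $20\eta/\gamma=\gamma/4$, so all weights lie in $[0,\gamma]$.

Fix $i$, and let $x$ have entry $R_{ij}$ at $j^+$, entry $B_{ij}$ at $j^-$, and
entry $0$ at the absorbing states. Call $wx_u$ the {\it value} of an action of
weight $w$ toward $u$. We verify (\ref{eq:form}) for the state $i^+$. The
columns of the absorbing states give zero. At $i^+$ itself, the entry of $x$ is
$1$, which exceeds the value of every action.

At $j^+$ with $j\ne i$, we must show that the least value is $R_{ij}$. The
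light action toward $i^-$ has exactly this value. A light action toward $l^-$
with $l\ne i$ has value
$$R_{jl}(2-\Gamma_{il})\ge3\eta(2-\eta)\ge5\eta\ge R_{ij}.$$
A heavy action has value at least $\gamma^2/16=5\eta\ge R_{ij}$.

At $j^-$, we must show that the greatest value is $B_{ij}$. The heavy action
toward $i^+$ has exactly this value. The light action toward $i^+$, if present,
has value at most $\gamma/4\le B_{ij}$. Every other action has value at most
$5\eta\gamma\le\gamma/4$.

Thus $x$ is the row of $\overline X$ for $i^+$. By symmetry, the row for $i^-$
is obtained by exchanging the two players' entries and changing the sign. Apart
from zero columns, these $2N$ rows form the matrix
$$\begin{bmatrix}R&B\\-B&-R\end{bmatrix}.$$
The columns of $R$ and $B$ lie in one space of dimension at most $D+1$.
Counting also the rows of the absorbing states, we get
$r(A)\le2D+4=O(\gamma^{-4}\log m)$.
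\end{proof}

\medskip
By Theorem \ref{thm:poly}, logarithmic rank is possible only if the number of
actions per state grows with $m$.

\section{Matrices with the same form}

Let $M$ be a P-matrix of order $m$, and let $r=r(M)$. By Proposition
\ref{prop:form}, a P-matrix $M'$ has the same form as $M$ exactly when
$\overline X(M'-M)=0$. The P-matrices are an open set, so those that share the
form of $M$ make up a relatively open subset of an affine space of dimension
$m(m-r)$. For the matrices of Theorem \ref{thm:upper}, the form therefore fixes
only $O(m^{3/2}\log m)$ of the $m^2$ parameters. The free parameters can be
used to embed other matrices.

\begin{proposition}\label{prop:fibre}
\begin{enumerate}
\item Let $M$ be positive definite of order $m$, and let $B$ be positive
definite of order $m-r(M)$. Some positive definite matrix with the same form as
$M$ has a positive multiple of $B$ as a principal submatrix.
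\item Let $B$ be any P-matrix of order $t$. Some P-matrix of order $3t$ has a
positive multiple of $B$ as a principal submatrix, and has as its form the
direct sum of $t$ copies of the form in Example \ref{ex:three}.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, let the columns of $Y$ be a basis of the null space of
$\overline X$, chosen so that the rows of $Y$ in some set $T$ form an identity
matrix. For large $\mu$, the matrix $\mu B-M_{TT}$ is positive definite. Then
$$M'=M+Y(\mu B-M_{TT})Y^T$$
is positive definite, $\overline XM'=\overline XM$, and $M'_{TT}=\mu B$.

For the second part, take $\mu$ so large that $B'=\mu B-I$ is a P-matrix. With
$J$ of order $3$, put
$$M'=I\otimes M_3+B'\otimes J.$$
The indices fall into $t$ triples, and taking the first index of each gives the
principal submatrix $I+B'=\mu B$.

Any principal submatrix of $M'$ can be written as $L+YB'Y^T$. Here $L$ is block
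diagonal with principal submatrices of $M_3$ as blocks, and column $p$ of $Y$
marks the selected indices in triple $p$. The matrix $L^{-1}$ is block diagonal
and positive definite, so $\Delta=Y^TL^{-1}Y$ is diagonal and nonnegative.
Hence
$$\det(L+YB'Y^T)=\det L\,\det(I+\Delta B')
   =\det L\sum_{T\subseteq\{1,\ldots,t\}}\det\Delta_{TT}\det B'_{TT}.$$
The empty set contributes $1$ to the sum and the other terms are nonnegative,
so $M'$ is a P-matrix. Finally, the matrix $\overline X$ of Example
\ref{ex:three} satisfies $\overline XJ=0$. Thus
$(I\otimes\overline X)M'=I\otimes\overline XM_3$, which gives the stated form.
\end{proof}

\medskip
An LCP on a principal submatrix extends to an LCP on the whole matrix, with the
same solution padded by zeroes, when the constant terms of the new rows are
large enough. So every P-matrix LCP of order $t$ is contained in one whose form
depends on $t$ alone. That form is the matrix of a Markov decision problem with
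discount factor exactly $1$, at the edge of the class treated in \cite{Mo}.

Three questions remain open. We do not know whether square P-matrices that are
not positive definite can reach rank $O(\sqrt m)$. For blocks of at most $q$
columns, with $q\ge3$ fixed, our bounds only place the least rank between
$\Omega(m^{1/q})$ and $O(\sqrt m\log m)$. For arbitrary matrices with the
P-property and blocks of any size, we do not know whether the rank must grow
with $m$.

\end{document}
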